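# The Sample Complexity of Budgeted Experiment Design for Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In budgeted experiment design, one chooses $k$ single-variable interventions to maximize the expected number of edges that they orient in an essential graph. The expectation is usually estimated from sampled DAGs. The greedy method of Ghassami, Salehkaleybar and Kiyavash attains the ratio $1-1/e-\epsilon$ with a sample size that is linear in the number $m$ of undirected edges and quadratic in $k$. We determine how far this can be reduced. For fixed accuracy and confidence, a total of $O(m^{1/3}\log m)$ sampled DAGs suffices in polynomial time, for every budget and every prior on the Markov equivalence class. No algorithm that learns the prior from samples can improve this bound by more than a constant factor. In terms of the number $p$ of variables, the answer is $\Theta(\sqrt p\log p)$. The sample complexity falls as the budget grows: it is $(m/k)^{1/3}\log(m/k)$, up to a factor $O(\log^2 2k)$. For the original greedy method, the lower bound holds even with the uniform prior and an exact sampler.

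*Keywords:* Causal Structure Learning, Intervention Design, Sample Complexity, Chordal Graphs.

## 1 Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The equivalence class is summarized by an essential graph, whose undirected edges must be oriented by interventions. When only a few interventions are affordable, the experimenter has to decide where to place them.

Ghassami et al. (2018, 2019) posed this as the choice of $k$ variables with the largest *average gain*, which is the expected number of edges oriented when the true DAG is a random member of the class. Their algorithm, Ran-GrID, is greedy and estimates each value of the objective from $N$ sampled DAGs. For a graph with $m$ undirected edges, Theorems 4 and 5 of Ghassami et al. (2019) give the ratio $1-1/e-\epsilon$ with probability $1-\delta$ for
$$N=O\big(mk^2\epsilon^{-2}\log(k/\delta)\big).$$
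The algorithm sees the prior only through samples. It can therefore be run with a non-uniform prior, such as a posterior distribution that is available only through a sampler.

The factor $m$ is unavoidable if every value must be estimated to small relative error. For instance, a leaf of a star with $m$ edges orients all of them with probability $1/(m+1)$, and one edge otherwise. Its average gain is nearly 2, yet $m/10$ samples give the estimate 1 with probability at least $0.9$. This example does not tell us how many samples are needed to *find a good design*, which is the question we answer. Our contributions are as follows, for small fixed $\epsilon$ and $\delta$.

- We give a polynomial-time algorithm that attains the ratio $1-1/e-\epsilon$ under every prior, using a total of $O\big((m/k)^{1/3}\log(2+m/k)\log^2 2k\big)$ samples (Theorem 1). This is $O(m^{1/3}\log m)$ for all $k$.
- We prove that any algorithm needs $\Omega\big((m/k)^{1/3}\log(m/k)\big)$ samples to attain a constant ratio above $1/2$, and $\Omega\big((m/k)^{1/3}\big)$ samples to attain any positive constant ratio (Theorem 2).
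- We show that for fixed $k$, the sample size $N=O(m^{1/3}\log m)$ already suffices for Ran-GrID (Corollary 1). A sufficiently small constant multiple of this size can give an arbitrarily poor ratio, even for $k=1$ and the uniform prior (Theorem 3).

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 studies the gain under an arbitrary prior. The algorithm is in Section 6 and the lower bounds are in Section 7. Section 8 concludes. Proofs are given in the appendices.

## 2 Related Works

The closest work is that of Ghassami et al. (2018, 2019), who proved that the average gain is submodular and gave the sample bound above. Agrawal et al. (2019) used sampled DAGs to optimize a mutual information objective. Sussex et al. (2021) extended the edge-orientation objective to non-uniform priors and multi-variable interventions, with sample bounds superlinear in the number of variables. Wienöbst et al. (2023) showed that a uniform member of an equivalence class can be drawn in polynomial time. Their result concerns the cost of one sample, and ours concerns the number of samples. We know of no earlier sublinear upper bound, and no lower bound, on this number.

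Choo and Shiragur (2023) showed that the vertices whose intervention orients a given edge form a path in the Hasse diagram of the DAG. Our Lemma 2 is a version of their result that also locates the start of the path. A related description by unshielded paths appears in Bang and Didelez (2023). Clique separators were used for adaptive intervention design by Choo et al. (2022).

Karimi et al. (2017) maximized expected coverage functions by stochastic gradient ascent on a concave relaxation. We follow that approach, with the concave objective given by independent draws (Dughmi, 2011) and with multiplicative weights (Arora et al., 2012). Mixing in an exploration distribution is a familiar device from bandit algorithms (Auer et al., 2002). The new ingredient is an exploration distribution, computed from the essential graph alone, that makes the gradient small for every DAG in the class. The last step of our general lower bound is the rare-example argument of Ehrenfeucht et al. (1989).

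Sadeh et al. (2020) studied the same question for influence maximization. They observed that linearly many simulations are necessary under arbitrary distributions, and obtained better bounds under independence assumptions. In our problem, a sublinear bound holds with no assumption on the prior.

## 3 Preliminaries

### 3.1 Graphical Notation and Terminology

We write $\mathit{Nb}[v]$ for the set consisting of $v$ and its neighbors, and $\mathit{Pa}[v]$ for the set consisting of $v$ and its parents. In a DAG, $a\preceq b$ means that there is a directed path, possibly of length zero, from $a$ to $b$. We then call $a$ an ancestor of $b$ and $b$ a descendant of $a$. We write $a\prec b$ if also $a\neq b$. A *source* is a vertex without parents. A *v-structure* is an induced subgraph $a\to c\leftarrow b$.

We use two standard facts about chordal graphs.

1. A chordal graph on $n$ vertices has a clique whose removal leaves components with at most $n/2$ vertices each (Gilbert et al., 1984).
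2. Its maximal cliques can be arranged as the nodes of a *clique tree*. If $K$ lies on the tree path from $K'$ to $K''$, endpoints included, then every path of the graph from $K'$ to $K''$ meets $K$ (Blair and Peyton, 1993). For a disconnected graph, the trees of the components are joined arbitrarily.

### 3.2 Markov Equivalence and Interventions

Let $U$ be the graph formed by the undirected edges of an essential graph, without isolated vertices. It is chordal. The members of the equivalence class correspond to the acyclic orientations of $U$ without v-structures (Andersson et al., 1997). We denote the set of these orientations by $\mathit{MEC}(U)$, and all ancestral relations below refer to them. Every chordal graph is an essential graph. Every vertex of a connected chordal graph is the source of some member of its class (He et al., 2015).

The following properties are well known.

**Lemma 1.** *Let $G\in\mathit{MEC}(U)$.*

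*(a) Every induced path of $U$ has exactly one source of its own, and is directed away from it.*

*(b) Every component of $U$ has exactly one source, which is an ancestor of the whole component.*

*(c) The ancestors of any vertex are totally ordered by $\preceq$.*

*(d) If $a\to c$ and $a\prec b\preceq c$, then $a\to b$.*

A single-variable intervention reveals the directions of the edges at its target. For a target set $\mathcal I$, let $R(\mathcal I,G)$ be the set of edges whose direction is the same in all members of $\mathit{MEC}(U)$ that agree with $G$ on the edges incident with $\mathcal I$. We say that $w$ *orients* the edges of $R(\{w\},G)$.

By Meek (1995), $R(\mathcal I,G)$ is the closure of the revealed edges under four rules. An edge $u-v$ is directed as $u\to v$ when:

- **R1:** $a\to u$, where $a$ and $v$ are nonadjacent;
- **R2:** $u\to b\to v$;
- **R3:** two nonadjacent vertices, both joined to $u$ by undirected edges, point to $v$;
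- **R4:** $a\to b\to v$, where $a$ and $v$ are nonadjacent and $u$ is adjacent to $a$ and $b$.

## 4 Problem Description

Let $U$ have vertex set $V$, with $p=|V|$ vertices, $m$ edges and clique number $\omega$. Fix a budget $1\le k\le p$. The gain of a target set is $D(\mathcal I,G)=|R(\mathcal I,G)|$. For a prior $\pi$ on $\mathit{MEC}(U)$, put
$$\mathcal D(\mathcal I)=\mathbb E_{G\sim\pi}\,D(\mathcal I,G),\qquad \mathrm{OPT}=\max_{|\mathcal I|=k}\mathcal D(\mathcal I).$$
The uniform prior gives the average gain problem of Ghassami et al. (2019).

A *sampling algorithm* receives $U$, $k$ and independent samples from $\pi$, and returns $k$ targets. It has no other access to $\pi$. Our lower bounds place no limit on its running time.

Ran-GrID is one such algorithm. It starts from $\mathcal I=\emptyset$, and in each of $k$ rounds it adds a vertex $w$ that maximizes $\hat{\mathcal D}(\mathcal I\cup\{w\})-\hat{\mathcal D}(\mathcal I)$. Each call to the estimator $\hat{\mathcal D}$ averages the gain over $N$ new samples.

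## 5 The Gain under an Arbitrary Prior

For adjacent vertices $u$ and $v$, let $C(u,v)$ be the vertex set of the component that contains $u$ after $\mathit{Nb}[v]\setminus\{u\}$ is deleted from $U$. This set does not depend on the DAG.

**Lemma 2.** *An edge $u\to v$ of $G\in\mathit{MEC}(U)$ belongs to $R(\mathcal I,G)$ if and only if there are $w\in\mathcal I$ and $x\in C(u,v)$ with $x\preceq w\preceq v$.*

Let $P_e(G)$ be the set of vertices that orient $e$. By Lemma 2, $e\in R(\mathcal I,G)$ exactly when $\mathcal I$ meets $P_e(G)$, which recovers Lemma 7 of Ghassami et al. (2019). Lemma 2 also shows that $P_e(G)$ is an *interval*: it is totally ordered, and it contains every vertex lying between two of its members.

Let $U_0$ be the union of the $k$ components of $U$ with the most edges, or all of $U$ if there are fewer than $k$ components. Let $U_0$ have $M$ edges and $n$ vertices. The gain of $k$ targets is always at most $M$. Define
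$$\rho=\min\Big\{\frac{32M}{n},\ 2+\frac{4n^2}{kM}\Big\}.$$

**Proposition 1.** *For every prior, $M\le\rho\cdot\mathrm{OPT}$. Moreover,*
$$\rho\le\min\big\{32\omega,\ \ 2+12\sqrt{p/k},\ \ 2+16(m/k)^{1/3}\big\}.$$

The cube root comes from two ways of obtaining a large gain. A component with many vertices has a target with many descendants. A dense component has many triangles, and the middle vertex of a triangle orients the opposite edge.

Proposition 1 bounds the ratio between any sampled gain and the optimum. This already improves the analysis of Ran-GrID.

**Corollary 1.** *For every prior, Ran-GrID with $N=O\big(\rho k^2\epsilon^{-2}\log(p/\delta)\big)$ attains the ratio $1-1/e-\epsilon$ with probability at least $1-\delta$.*

## 6 Experiment Design from Few Samples

The bound in Corollary 1 grows with $k$. One obstacle is that a single vertex may orient $M$ edges in a rare sample, while a typical target contributes only $\mathrm{OPT}/k$. We remove this obstacle by spending a small part of the budget on exploration. After exploration, no vertex can add much more than $M/k$ edges in any DAG.

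### 6.1 The Exploration Distribution

**Definition 1 (Portals).** Let $(u,v)$ be an ordered pair of adjacent vertices and let $K$ be a clique. The two *portals* $z_1,z_2$ of $(u,v)$ at $K$ are defined as follows.

- If $v\in K$ or $K\cap C(u,v)=\emptyset$, both portals are $v$.
- Otherwise, fix a shortest path $z_1,\dots,z_s=u$ from $K\cap C(u,v)$ to $u$ within $C(u,v)$. The portals are its first two vertices, with $z_2=z_1$ if $s=1$.

**Lemma 3.** *Suppose that $w$ orients the edge $e=u\to v$ of $G$, and that every path of $U$ from $\mathit{Pa}[w]$ to $\{u,v\}$ meets the clique $K$. Then some portal of $(u,v)$ at $K$ belongs to $P_e(G)$ and is an ancestor of a vertex of $K$.*

Take a clique tree of $U_0$ and assign each edge to a node that contains it, called its *home*. The weight of a subtree is the number of edges whose home lies in it. Let $L=\lceil\log_2 2k\rceil$. The whole tree is the only *region* of level 1. In each region of level $i\le L$, choose a *center*, a node whose removal leaves subtrees of at most half the weight. These subtrees are the regions of level $i+1$.

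The exploration distribution $\nu$ is the law of the following random vertex. Choose independently and uniformly one of the $2M$ ordered pairs $(u,v)$ of adjacent vertices in $U_0$, a level $i\le L$, and an index $j\in\{1,2\}$. If the home of the edge lies in a region of level $i$, return the portal $z_j$ of $(u,v)$ at the center of that region. Otherwise return $v$.

**Proposition 2.** *For all $G\in\mathit{MEC}(U)$, $w\in V$ and $0<\eta<1$,*
$$\sum_{e\in R(\{w\},G)}k\big(1-\eta\,\nu(P_e(G))\big)^{k-1}\le B:=\frac{9ML^2}{\eta}.$$

### 6.2 The Algorithm

For a nonnegative vector $x$ on $V$ of total mass at most 1, write $x(S)=\sum_{w\in S}x(w)$ and define
$$f_G(x)=\sum_{e}\Big[1-\big(1-\eta\,\nu(P_e(G))-(1-\eta)\,x(P_e(G))\big)^k\Big].$$
This function is nonnegative and concave. If $x$ is a distribution, then $f_G(x)$ is the expected gain in $G$ of $k$ independent draws from $\eta\nu+(1-\eta)x$. By Proposition 2, every partial derivative of $f_G$ lies in $[0,B]$.

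> **Algorithm 1: Experiment Design with Exploration**
>
> **Input:** $U$, $k$, parameters $\epsilon,\delta\in(0,1)$, and a sampler for $\pi$.
>
> 1. Set $\eta=\epsilon/12$, $s=\lceil\eta^{-1}\ln(2/\delta)\rceil$ and $T=\big\lceil\rho\big(9L^2\eta^{-3}\ln\frac pk+\eta^{-2}\ln\frac{4s+4}{\delta}\big)\big\rceil$. Let $x_1$ be uniform on $V$.
> 2. For $t=1,\dots,T$, sample $G_t$ and compute $g_t=\nabla f_{G_t}(x_t)$. Let $x_{t+1}$ be the distribution proportional to $x_t(w)(1+\eta g_t(w)/B)$.
> 3. Let $\bar x=\frac1T\sum_{t\le T}x_t$. Form $s$ independent candidate sets, each from $k$ independent draws from $\eta\nu+(1-\eta)\bar x$. Pad each set to size $k$.
> 4. Sample $T$ more DAGs.
>
> **Output:** the candidate $\hat{\mathcal I}$ with the largest average gain on the DAGs of step 4.

**Theorem 1.** *For every essential graph, budget and prior, with probability at least $1-\delta$, Algorithm 1 returns a set with*
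$$\mathcal D(\hat{\mathcal I})\ge\big(1-(1-1/k)^k-\epsilon\big)\mathrm{OPT}\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$
*It performs a number of arithmetic operations polynomial in $p$, $1/\epsilon$ and $\log(1/\delta)$. The total number of sampled DAGs is*
$$O\Big(\rho\Big(\epsilon^{-3}\log^2(2k)\log\frac pk+\epsilon^{-2}\log\frac{2}{\epsilon\delta}\Big)\Big).$$

Since $\rho\le32\omega$, polylogarithmically many samples suffice when the clique number is bounded.

## 7 Lower Bounds

### 7.1 A One-Way Chain

The lower bounds use a graph that passes orientations much better in one direction than in the other.

A *block* of order $d\ge2$ consists of a clique $Y$ and an independent set $Z$, each of size $d$, together with all $d^2$ edges between them. The *chain* $H(d,h)$ consists of blocks $B_1,\dots,B_h$ with parts $Y_t,Z_t$. Block $B_t$ has distinguished vertices $c_{t-1}\in Y_t$ and $c_t\in Z_t$. Consecutive blocks $B_t$ and $B_{t+1}$ share $c_t$, and no other vertices are shared. The chain $H(d,d)$ is chordal, with at most $2d^2$ vertices and at most $\frac32d^3$ edges.

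If a block is entered at $c_{t-1}$, which is adjacent to the whole block, then only the edges at $c_{t-1}$ are forced. If it is entered at $c_t$, then R1 forces all $d^2$ edges between its two parts.

**Lemma 4.** *Let $U$ be obtained by gluing a connected chordal graph $\Gamma$ to $H(d,d)$ at the single vertex $c_d$. Let $G\in\mathit{MEC}(U)$.*

*(a) If the source of $G$ lies in $B_s$, every vertex orients at most $7sd^2$ edges of the chain.*

*(b) If the source lies in $\Gamma$, every vertex orients at most $d^3+d^2$ edges of the chain. Every ancestor of $c_t$ orients at least $td^2$ of them.*

*(c) A vertex of $\Gamma$ that is not an ancestor of $c_d$ orients no edge of the chain.*

Thus an event of probability about $1/d$ can decide which design is best.

### 7.2 Arbitrary Sampling Algorithms

**Theorem 2.** *For every $\gamma\in(0,1)$ there are constants $c,C>0$ such that the following holds for all integers $k\ge1$ and $d\ge C$. Put $N_0=c\,d\ln d$ if $\gamma>1/2$, and $N_0=c\,d$ otherwise. There is a chordal graph with at most $Ckd^3$ edges and $Ckd^2$ vertices on which every sampling algorithm using at most $N_0$ samples has*
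$$\mathbb E\,\mathcal D(\hat{\mathcal I})\le\gamma\cdot\mathrm{OPT}$$
*for some prior.*

Fix $\epsilon,\delta\in(0,0.05]$. Let $N^*(m,k)$ be the least number of samples with which some algorithm attains the ratio $1-1/e-\epsilon$ with probability $1-\delta$, for all essential graphs with at most $m$ undirected edges and all priors. Such an algorithm has expected ratio greater than $0.55$, so Theorem 2 applies with $\gamma=0.55$. We also have $k\le p\le 2m$ and $\log^2 2k=O(k^{1/3})$. Theorems 1 and 2 therefore give the following.

**Corollary 2.** *When $m/k$ exceeds a suitable constant,*
$$\Omega\Big(\big(\tfrac mk\big)^{1/3}\log\tfrac mk\Big)\le N^*(m,k)\le O\Big(\big(\tfrac mk\big)^{1/3}\log\tfrac mk\,\log^2 2k\Big).$$
*In particular, $\max_kN^*(m,k)=\Theta(m^{1/3}\log m)$. For graphs with at most $p$ variables, the same bounds hold with $\sqrt{p/k}\,\log(p/k)$ in place of $(m/k)^{1/3}\log(m/k)$, and the maximum over $k$ is $\Theta(\sqrt p\log p)$.*

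### 7.3 Ran-GrID under the Uniform Prior

The uniform prior is determined by $U$, so no information-theoretic lower bound is possible for it. Ran-GrID nevertheless faces the same limit. We also treat the variant that reuses one sample for all estimates.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are constants $c,C>0$ such that the following holds for all integers $d\ge C$. In each of the two cases below, there is a chordal graph with at most $Cd^3$ edges and $Cd^2$ vertices on which Ran-GrID, with $k=1$ and the uniform prior, returns a target of average gain at most $\gamma\cdot\mathrm{OPT}$ with probability at least $0.9$.*

*(a) Each estimate uses $N$ new samples, where $d\le N\le c\,d\ln d$.*

*(b) All estimates use the same $N$ samples, where $1\le N\le c\,d$.*

By part (a), for $k=1$ the sample sizes $O(m^{1/3}\log m)$ and $O(\sqrt p\log p)$ given by Corollary 1 are optimal up to constant factors.

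## 8 Conclusion

The linear sample bound for budgeted experiment design can be reduced to $\Theta(m^{1/3}\log m)$, and no further for algorithms that access the prior through samples. The upper bound holds for every prior and improves as the budget grows.

Three questions remain open. For growing $k$, our bounds differ by a factor $\log^2 2k$. We have not determined the optimal dependence on $\epsilon$. We also do not know whether the factor $\log(m/k)$ is needed for ratios of at most $1/2$.

# Appendices

## A Proof of Lemma 1

An induced path has no collider, which gives (a). If a component had two sources, a shortest path between them would contradict (a). Every vertex descends from a source, so (b) follows.

The parents of a vertex $c$ form a clique. If there are any, they have a last member $c'$, and the proper ancestors of $c$ are exactly the ancestors of $c'$. Induction along a topological order gives (c).

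Part (d) follows by the same induction on $c$. The case $b=c$ is trivial. Otherwise $a\prec b\preceq c'$. The parents $a$ and $c'$ are adjacent, so $a\to c'$, and the induction hypothesis gives $a\to b$. ∎

## B Proof of Lemma 2

A *witness* for $u\to v$ and $w$ is an induced directed path
$$y_0\to\cdots\to y_t=u\to v\quad\text{with}\quad y_0\preceq w\preceq v.$$
The vertices $y_0,\dots,y_t$ lie in $C(u,v)$, so a witness implies the condition of the lemma. Conversely, suppose that $x\in C(u,v)$ and $x\preceq w\preceq v$. A shortest path from $x$ to $u$ within $C(u,v)$, followed by $v$, is induced. Its source is an ancestor of $x$ and is not $v$. The part of the path from that source to $v$ is a witness.

**Sufficiency.** Take a witness with $w\in\mathcal I$. We may assume $w\ne v$, since otherwise the edge is revealed directly. By Lemma 1(c), $y_i\preceq w\prec y_{i+1}$ for some $i$, where $y_{t+1}=v$. By Lemma 1(d), $y_i\in\mathit{Pa}[w]$.

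Let $G'\in\mathit{MEC}(U)$ agree with $G$ on the edges at $w$. A shortest directed path of $G$ from $w$ to $y_{i+1}$ is induced, and its first edge has the same direction in $G'$. By Lemma 1(a), the whole path has the same direction in $G'$. Acyclicity now forces $y_i\to y_{i+1}$ in $G'$. Applying Lemma 1(a) to the witness gives $u\to v$ in $G'$.

**Necessity.** Let $\mathcal R$ be the set of edges of $G$ that satisfy the condition. It contains the edges incident with $\mathcal I$, as we may take $x=u$. It suffices to show that $\mathcal R$ is closed under the Meek rules.

Rule R3 never applies, since $G$ has no v-structure. If one of the other rules produces $u\to v$, then $G$ contains $a\to b\to v$ with $a\to b$ in $\mathcal R$, and one of the following holds:

- $a=u$ (rule R2);
- $a$ is adjacent to $u$ and not to $v$ (rule R4, or rule R1 with $b=u$).

Take a witness $y_0\to\cdots\to y_t=a\to b$ for some $w\in\mathcal I$. For $i<t$, the vertex $y_i$ precedes $v$ and is not adjacent to $b$. It cannot be adjacent to $v$, because $y_i\to v\leftarrow b$ would be a v-structure. In both cases, the path $y_0,\dots,y_t$ therefore avoids $\mathit{Nb}[v]\setminus\{u\}$ and ends at $u$ or at a neighbor of $u$. Hence $y_0\in C(u,v)$. Since $y_0\preceq w\preceq b\prec v$, the edge $u\to v$ belongs to $\mathcal R$. ∎

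## C Proof of Proposition 1

We give two random designs of size at most $k$ and bound their expected gain in every fixed $G$. Averaging over $\pi$ then bounds $\mathrm{OPT}$ from below.

**A gain of $n/32$.** A vertex $w$ with $j$ descendants orients at least $j/2$ edges. Indeed, for each $v\succ w$, a shortest directed path from $w$ to $v$ is a witness for its last edge. This gives $j-1$ distinct edges, and $w$ always orients at least one edge.

Consider a component of $U_0$ with $n'$ vertices. Let $K$ be a clique whose removal leaves pieces with at most $n'/2$ vertices. For each vertex $v$, fix a shortest path $z_1(v),z_2(v),\dots,v$ from $K$ to $v$, with $z_2(v)=z_1(v)=v$ if $v\in K$. Choose $v$ and $j\in\{1,2\}$ uniformly, and intervene on $z_j(v)$.

Call $v$ *good* if it does not lie in a piece containing the source of the component. At least $n'/2$ vertices are good. For a good $v$, let $\zeta(v)=z_i(v)$ be the source of its fixed path, which is induced. We claim that $i\le2$. If $i\ge2$, then $z_i(v)$ lies in the same piece as $v$. A directed path to it from the source of the component contains some $y\in K$. Thus $y\prec z_i(v)\prec z_1(v)$, and $y\to z_1(v)$ because $K$ is a clique. Lemma 1(d) gives $y\to z_i(v)$, so $i=2$.

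Each $\zeta(v)$ is an ancestor of $v$ and of the last vertex of $K$. These vertices are therefore totally ordered. For any two good vertices $v,v'$, either $\zeta(v)\preceq v'$ or $\zeta(v')\preceq v$. So the numbers of descendants of $\zeta(v)$, summed over good $v$, total at least $(n'/2)^2/2$. The expected gain is at least
$$\frac1{2n'}\cdot\frac12\cdot\frac{n'^2}{8}=\frac{n'}{32}.$$
Using one target in each component of $U_0$ gives $\mathrm{OPT}\ge n/32$.

**A gain from triangles.** Let $u_1\prec\dots\prec u_j$ be the parents of $v$. By Lemma 2, each of $u_i,\dots,u_j,v$ orients $u_i\to v$. Hence at most $nh$ edges of $U_0$ have $|P_e(G)|\le h$, and at least $M/2$ edges have $|P_e(G)|>M/(2n)$.

Draw $k$ independent uniform vertices of $U_0$ and put $\tau=kM/(2n^2)$. The expected gain is at least
$$\frac M2(1-e^{-\tau})\ge\frac M2\cdot\frac{\tau}{1+\tau}=\frac{M}{2+4n^2/(kM)}.$$

The two bounds give $M\le\rho\cdot\mathrm{OPT}$. Parent sets are cliques, so $M\le\omega n$. The other estimates of $\rho$ follow from $\min\{a,b\}\le\sqrt{ab}$ and $\min\{a,b\}\le(a^2b)^{1/3}$, with $a=32M/n$ and $b=4n^2/(kM)$. ∎

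## D Proof of Corollary 1

We need the following form of the Chernoff bound.

**Lemma 5.** *Let $\xi_1,\dots,\xi_T\in[0,M]$ be random variables, and let $\mu_t$ be the conditional mean of $\xi_t$ given the past. Write $\bar\xi$ and $\bar\mu$ for the averages over $t$. If $0<\eta<1$ and $T\ge\rho\eta^{-2}\ln(1/\beta)$, then each of the inequalities*
$$\bar\xi\ge(1-\eta)\bar\mu-\eta\,\mathrm{OPT},\qquad\bar\mu\ge(1-\eta)\bar\xi-\eta\,\mathrm{OPT}$$
*fails with probability at most $\beta$.*

*Proof.* For real $\lambda$, convexity bounds the conditional mean of $e^{\lambda\xi_t/M}$ by $\exp((e^\lambda-1)\mu_t/M)$. So $\exp\big(T(\lambda\bar\xi-(e^\lambda-1)\bar\mu)/M\big)$ has mean at most 1. By Markov's inequality and Proposition 1, with probability at least $1-\beta$,
$$\lambda\bar\xi-(e^\lambda-1)\bar\mu\le\frac{M\ln(1/\beta)}{T}\le\eta^2\,\mathrm{OPT}.$$
Take $\lambda=-\eta$ for the first inequality and $\lambda=\ln(1+\eta)$ for the second. Both $1-e^{-\eta}$ and $\ln(1+\eta)$ are at least $\eta(1-\eta)$. ∎

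Ran-GrID calls the estimator at most $2pk$ times, always on sets of size at most $k$. Apply Lemma 5 with $\eta=\epsilon/(12k)$ and $\beta=\delta/(4pk)$. With probability at least $1-\delta$, every estimate has error at most $3\eta\,\mathrm{OPT}$. The vertex chosen in each round then has marginal gain within $12\eta\,\mathrm{OPT}$ of the best. By submodularity, the set $\mathcal I_i$ after round $i$ satisfies
$$\mathrm{OPT}-\mathcal D(\mathcal I_i)\le(1-1/k)\big(\mathrm{OPT}-\mathcal D(\mathcal I_{i-1})\big)+\epsilon\,\mathrm{OPT}/k.$$
Iterating $k$ times proves the corollary. ∎

## E Proof of Lemma 3

Both $u$ and $v$ belong to $P_e(G)$. If $v\in K$, then $v$ is the required portal. If $v\notin K$ and $u\in K$, then $u$ is. Assume that neither lies in $K$, and let $J$ be the component of $U-K$ containing them. By hypothesis, $J$ is disjoint from $\mathit{Pa}[w]$.

We first show that every vertex of $J$ is a proper descendant of $w$. This holds for $v$. Suppose that it holds for $a\in J$, and let $b\in J$ be adjacent to $a$. If $a\to b$, it holds for $b$. If $b\to a$, then $b$ and $w$ are comparable by Lemma 1(c). The relation $b\preceq w$ would give $b\in\mathit{Pa}[w]$ by Lemma 1(d), so $w\prec b$. The claim follows since $J$ is connected.

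Take a witness $y_0\to\cdots\to y_t=u\to v$ for $w$. Since $y_0\preceq w$, we have $y_0\notin J$. The witness therefore meets $K$, and $K\cap C(u,v)\ne\emptyset$. Let $z_1,\dots,z_s=u$ be the path of Definition 1. It is induced, and $z_2,\dots,z_s\in J$.

Let $z_i$ be the source of this path. Then $z_i\preceq z_1\in K$. Also $z_i\in C(u,v)$ and $z_i\preceq v$, so $z_i\in P_e(G)$ by Lemma 2. It remains to show that $i\le2$.

Suppose that $i\ge2$. Then $y_0\preceq w\prec z_i\preceq u$, so $y_l\prec z_i\preceq y_{l+1}$ for some $l<t$. By Lemma 1(d), $y_l\to z_i$. The directed path $y_0,\dots,y_l,z_i$ starts outside $J$ and ends in $J$. It thus contains a vertex $y\in K\cap C(u,v)$ with $y\prec z_i\prec z_1$. Since $K$ is a clique, $y\to z_1$, and Lemma 1(d) gives $y\to z_i$. Now $y,z_i,\dots,z_s$ is a path from $K\cap C(u,v)$ to $u$ within $C(u,v)$. Minimality of the fixed path forces $i=2$. ∎

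## F Proof of Proposition 2

If $w\notin U_0$, its component has at most $M/k$ edges, and the sum is at most $M$. Otherwise, let $K_w$ be a node of the clique tree that contains the clique $\mathit{Pa}[w]$. Each $e\in R(\{w\},G)$ falls under one of two cases.

1. The home of $e$ lies in the same region of level $L+1$ as $K_w$.
2. For some $i\le L$, the home of $e$ lies in the same region of level $i$ as $K_w$, and the center of this region is on the tree path between them.

A region of level $L+1$ has weight at most $M/2^L\le M/k$. The edges of the first case therefore contribute at most $M$.

Fix a level $i$ in the second case. All its edges have the same center $K$. By Lemma 3, each such edge $e$ has a portal $\zeta(e)\in P_e(G)$ at $K$ that is an ancestor of the last vertex of $K$. These portals are totally ordered. Each is also comparable with $w$, because $w\in P_e(G)$. Split the edges into two classes, according to whether $\zeta(e)\preceq w$ or $\zeta(e)\succ w$.

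List the edges of one class as $e_1,e_2,\dots$, beginning with those whose portals are nearest to $w$ in the order $\preceq$. For $l\le j$, the vertex $\zeta(e_l)$ lies between $w$ and $\zeta(e_j)$, so it belongs to the interval $P_{e_j}(G)$. The edges $e_1,\dots,e_j$ supply $j$ distinct outcomes among the $4ML$ equally likely choices that define $\nu$. Hence $\nu(P_{e_j}(G))\ge j/(4ML)$.

With $a=\eta/(4ML)$, the class contributes at most
$$\sum_jk(1-aj)^{k-1}\le\int_0^{1/a}k(1-at)^{k-1}\,dt=\frac{4ML}{\eta}.$$
There are at most $2L$ classes. The total is at most $M+8ML^2/\eta\le B$. ∎

## G Proof of Theorem 1

Write $f_t=f_{G_t}$, $f=\mathbb E_{G\sim\pi}f_G$ and $\alpha=1-(1-1/k)^k$. Let $x^*$ be uniform on an optimal target set $\mathcal I^*$. Every $e\in R(\mathcal I^*,G)$ has $x^*(P_e(G))\ge1/k$. By concavity of $t\mapsto1-(1-t/k)^k$,
$$f(x^*)\ge\Big(1-\big(1-\tfrac{1-\eta}{k}\big)^k\Big)\mathrm{OPT}\ge(1-\eta)\alpha\,\mathrm{OPT}.\tag{1}$$

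**The multiplicative updates.** Put
$$\Phi=\frac1p\sum_{w\in V}\prod_{t\le T}\Big(1+\frac{\eta g_t(w)}{B}\Big)=\prod_{t\le T}\Big(1+\frac{\eta\langle g_t,x_t\rangle}{B}\Big).$$
The second expression gives $\ln\Phi\le\frac\eta B\sum_t\langle g_t,x_t\rangle$. In the first expression, keep only the terms with $w\in\mathcal I^*$. Apply the inequality of arithmetic and geometric means, and then $\ln(1+\eta z)\ge\eta(1-\eta)z$ for $z\in[0,1]$. This yields
$$\ln\Phi\ge\ln\frac kp+\frac{\eta(1-\eta)}{B}\sum_t\langle g_t,x^*\rangle.$$
By the choice of $T$ and Proposition 1,
$$\frac1T\sum_t\langle g_t,(1-\eta)x^*-x_t\rangle\le\frac{B\ln(p/k)}{\eta T}\le\eta\,\mathrm{OPT}.$$
Since $f_t$ is concave and $f_t(0)\ge0$,
$$(1-\eta)f_t(x^*)\le f_t((1-\eta)x^*)\le f_t(x_t)+\langle g_t,(1-\eta)x^*-x_t\rangle.$$
Therefore
$$\frac1T\sum_tf_t(x_t)\ge(1-\eta)\frac1T\sum_tf_t(x^*)-\eta\,\mathrm{OPT}.\tag{2}$$

**Passing to the prior.** Let $\beta=\delta/(4s+4)$. On distributions, $f_t$ takes values in $[0,M]$. The vector $x_t$ depends only on earlier samples. By Lemma 5 and concavity of $f$, with probability at least $1-2\beta$,
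$$\frac1T\sum_tf_t(x^*)\ge(1-\eta)f(x^*)-\eta\,\mathrm{OPT},\qquad f(\bar x)\ge(1-\eta)\frac1T\sum_tf_t(x_t)-\eta\,\mathrm{OPT}.\tag{3}$$
Combining (1)–(3) gives $f(\bar x)\ge((1-\eta)^4\alpha-3\eta)\mathrm{OPT}\ge(\alpha-7\eta)\mathrm{OPT}$.

**Selecting a candidate.** Given $\bar x$, the average gain of a candidate is at most $\mathrm{OPT}$ and has expectation at least $f(\bar x)$. It is therefore at least $f(\bar x)-\eta\,\mathrm{OPT}$ with probability at least $\eta$. Some candidate reaches this value except with probability $(1-\eta)^s\le\delta/2$.

Both inequalities of Lemma 5 hold for all estimates in step 4, except with probability $2s\beta$. The total failure probability is at most $\delta$. When no failure occurs,
$$\mathcal D(\hat{\mathcal I})\ge\big((1-\eta)^2(\alpha-8\eta)-2\eta\big)\mathrm{OPT}\ge(\alpha-12\eta)\mathrm{OPT}.$$

The algorithm uses $2T$ samples. The distribution $\nu$ is computed from a clique tree and shortest paths. The sets $P_e(G)$, and hence the gradients, are computed from Lemma 2 in polynomial time. ∎

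## H Proof of Lemma 4

By Lemma 1(b), a cut vertex is an ancestor of every vertex that it separates from the source.

(a) Let $t>s$, and suppose that $w$ orients an edge $u\to v$ of $B_t$ that is not incident with $c_{t-1}$. We claim that $w\in B_t$.

Let $F$ be the set of vertices of $B_t,\dots,B_d,\Gamma$ other than $c_{t-1}$. They are all proper descendants of $c_{t-1}$, so no directed path leaves $F$. Since $c_{t-1}\in\mathit{Nb}[v]\setminus\{u\}$, we have $C(u,v)\subseteq F$. Lemma 2 gives $w\in F$ and $w\preceq v$. A vertex of $F\setminus B_t$ is a proper descendant of $c_t$ and can reach $v$ only through $c_t$, so it is not an ancestor of $v$. This proves the claim.

Every chain edge oriented by $w$ therefore lies in $B_1,\dots,B_s$, or lies in one of the at most two blocks containing $w$, or is an edge of some $B_t$ incident with $c_{t-1}$. There are at most $\frac32sd^2+3d^2+2d^2\le7sd^2$ such edges.

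(b) Now $c_t$ is the source of $B_t$ for every $t$. Thus $c_t$ points to all of $Y_t$, and $Y_t$ points to all of $Z_t\setminus\{c_t\}$. For each such edge $u\to v$, the set $C(u,v)$ contains $c_t$, all later blocks and $\Gamma$. In particular, it contains the source of $G$. By Lemma 2, every ancestor of $c_t$ orients these $d^2$ edges. Since $c_t\prec c_{t-1}\prec\dots\prec c_1$, the lower bound follows.

For an edge $y\to y'$ inside $Y_t$, the set $C(y,y')$ meets $B_t$ only in $y$. Any other vertices it contains lie in earlier blocks, and this happens only if $y=c_{t-1}$. So it consists of descendants of $y$. A vertex orienting the edge must then lie on a directed path from $y$ to $y'$, and hence in $B_t$. A given vertex thus orients at most $2\binom d2\le d^2$ edges inside the cliques $Y_t$. The chain has only $d^3$ other edges.

(c) A vertex that orients $u\to v$ is an ancestor of $v$, and every path from $\Gamma$ to the chain meets $c_d$. ∎

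## I Proof of Theorem 2

In both cases, $r$ is a sufficiently large integer depending only on $\gamma$, and $d$ is sufficiently large in terms of $r$. By Lemma 2, $\mathcal D(\mathcal I)\le\sum_{w\in\mathcal I}\mathcal D(\{w\})$, with equality when the targets lie in different components. We choose the prior at random and bound the expected gain averaged over this choice. The same bound then holds for some fixed prior.

**The case $\gamma\le1/2$.** Take $k$ groups, each consisting of $r$ disjoint copies of $H(d,d)$. Mark one uniformly random copy in each group. Fix one orientation of the chain with source $c_0$ and one with source $c_d$. The prior gives every copy the first orientation, except that with probability $q=7r/d$ all marked copies receive the second.

By Lemma 4, $\mathrm{OPT}\ge kqd^3$. A vertex of an unmarked copy has average gain at most $7d^2=qd^3/r$. A vertex of a marked copy has average gain at most $7d^2+2qd^3\le3qd^3$.

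With $N\le d/(7r^2)$ samples, the second orientation is seen with probability at most $1/r$. If it is not seen, the output is independent of the marks. The expected number of targets in marked copies is thus at most $2k/r$. The expected gain is at most $7kqd^3/r$, which is at most $\gamma\cdot\mathrm{OPT}$ for $r\ge7/\gamma$.

**The case $\gamma>1/2$.** Attach to $H(d,d)$ a set $X$ of $rd$ new vertices, so that $\Gamma=X\cup\{c_d\}$ is a clique. Put $\ell=\lfloor\log_rd\rfloor$, and identify $r^\ell$ vertices of $X$ with the strings in $\{1,\dots,r\}^\ell$. Take $k$ disjoint copies of this graph. In each copy, independently choose a uniform *hidden string* $x^*$.

The prior is a mixture of the following scenarios, and all copies use the same scenario.

- *Idle,* with probability $1-q$. The chain has a fixed orientation with source $c_0$. The clique $\Gamma$ is ordered with $c_d$ first, followed by $X$ in uniformly random order.
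- *Scenario $i$,* with probability $q/\ell$ for each $1\le i\le\ell$. The chain has a fixed orientation with source $c_d$. The clique $\Gamma$ begins with the strings $x$ that satisfy $x_i=x^*_i$, followed by $c_d$ and then the rest of $X$. Within each part we use a fixed order of $X$.

All these orientations are acyclic and have no v-structure.

By Lemma 2, an edge inside $X$ is oriented exactly by its endpoints and the vertices between them. In the idle scenario, a chain vertex therefore orients at most $rd$ edges of $\Gamma$. In that scenario, every vertex of $X$ has the same expected gain
$$g=rd+\frac{rd-1}{2}+\frac13\binom{rd-1}{2},\qquad\frac{r^2d^2}{6}\le g\le r^2d^2.$$
The three terms count its own edges, the other edges at $c_d$, and the remaining edges of $\Gamma$. Set $q=g/d^3$, so that $q\le r^2/d$.

For a string $w$, let $a(w)$ be the fraction of coordinates in which it agrees with the hidden string of its copy. Put $a(w)=0$ for all other vertices. By Lemma 4,
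$$\mathcal D(\{w\})\le\begin{cases}g+a(w)\,qd^3+q(d^2+r^2d^2),&w\in X,\\ 7d^2+rd+qd^3+q(d^2+r^2d^2),&w\text{ in the chain.}\end{cases}$$
For large $d$, both expressions are at most $g(1+a(w))+9d^2$. For $r\ge54$, this gives
$$\mathcal D(\{w\})\le g\big(1+a(w)+1/r\big).\tag{4}$$
The hidden string precedes $c_d$ in every scenario $i$. Its average gain is at least $(1-q)g+qd^3$, so $\mathrm{OPT}\ge kg(2-1/r)$ for large $d$.

Suppose that $N\le\ell d/r^3$. Call coordinate $i$ *seen* if scenario $i$ occurs among the samples. The expected fraction of seen coordinates is at most $qN/\ell\le1/r$. Given the samples and the algorithm's random choices, the unseen coordinates of the hidden strings are still uniform. Hence
$$\mathbb E\sum_{w\in\hat{\mathcal I}}a(w)\le2k/r.$$
By (4), the expected gain is at most $kg(1+3/r)$. Finally, $(1+3/r)/(2-1/r)\le\gamma$ for large $r$. ∎

## J Proof of Theorem 3

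**Counting orientations.** An acyclic orientation of a block of order $d$ is determined by an order of $Y$ and the position of each $z\in Z$ relative to that order. It has no v-structure exactly when at most one $z$ precedes the last vertex of $Y$. So there are $d!(1+d^2)$ members in the class of a block. Of these, $d!$ have a given vertex of $Z$ as source. By symmetry, $(d-1)!(d^2-d+1)$ have a given vertex of $Y$ as source. The ratio of the last two counts is
$$\theta=\frac{d}{d^2-d+1},\qquad\frac1d\le\theta\le\frac1{d-1}.$$
For $d=2$ the counts are 2 and 3, as in Example 1 of Ghassami et al. (2019).

When blocks are glued at cut vertices, a member of the class with source $v$ is obtained by orienting each block independently, with its vertex nearest to $v$ as source. In $H(2,h)$, the total number of members divided by the number with source $c_h$ is therefore
$$\lambda_h=1+\sum_{j=1}^h4(3/2)^{j-1}=8(3/2)^h-7.$$
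We have $\lambda_2=11$, and $\lambda_{h+1}\le2\lambda_h$ for $h\ge2$.

**The main component.** Fix a constant $W\ge1$ and let $d$ be large. Choose $h=O(d\log d)$ with $W\le\theta^d\lambda_h\le2W$. Glue $\Gamma=H(2,h)$ to $H(d,d)$ by identifying the end $c_h$ of $\Gamma$ with the end $c_d$ of $H(d,d)$. For large $d$, the graph $\Gamma$ has at most $d^2$ edges. From now on, $B_t$ and $c_t$ refer to $H(d,d)$.

Let $A$ be the event that the source lies in $\Gamma$. Otherwise, let $\sigma$ be the index of the first block containing the source. Divide all counts by the number of members with source $c_0$. Then:

- the event $\sigma=1$ has weight $d(1+\theta)\ge d$;
- the event $\sigma=s$ has weight at most $2d\theta^{s-1}$;
- the event $A$ has weight $\theta^d\lambda_h\in[W,2W]$.

The total weight lies between $d$ and $5d$. Under the uniform prior,
$$\frac{W}{5d}\le\Pr(A)\le\frac{2W}{d},\qquad\Pr(\sigma=s)\le2\theta^{s-1}.\tag{5}$$
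For $k=1$, Ran-GrID returns a vertex with the largest estimate, since $\hat{\mathcal D}(\emptyset)=0$.

**Part (a).** Take $W=1$. By Lemma 4, (5) and $\theta\le1/2$, every vertex of the main component has average gain at most
$$\sum_{s\ge1}2\theta^{s-1}\cdot7sd^2+\frac2d\cdot2d^3+d^2\le61d^2.$$
Add a disjoint star with $S=\lceil61d^2/\gamma\rceil$ edges. Its center shows that $\mathrm{OPT}\ge S$, and no vertex of the star has an estimate above $S$. It suffices to show that some vertex of the main component is likely to have an estimate above $S$.

On $A$, each $c_t$ with $t\ge d/2$ has gain at least $d^3/2$. Its estimate exceeds $S$ if $A$ occurs in at least $j=\lfloor2NS/d^3\rfloor+1$ of its samples. Since $N\ge d$, we have $j\le C_1N/d$, where $C_1=248/\gamma$.

Split its samples into $j$ groups, each of size at least $d/(2C_1)$. By (5), each group contains an occurrence of $A$ with probability at least $\kappa=1-e^{-1/(10C_1)}$. Put $c=1/(2C_1\ln(1/\kappa))$. For $N\le c\,d\ln d$, the estimate of $c_t$ exceeds $S$ with probability at least $\kappa^j\ge d^{-1/2}$.

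There are at least $d/2$ such vertices, and their samples are independent. The probability that none has an estimate above $S$ is at most $e^{-\sqrt d/2}\le0.1$.

**Part (b).** Take $W=80/\gamma$, and add a disjoint star with $16d^2$ edges. By Lemma 4 and (5),
$$\mathrm{OPT}\ge\mathcal D(\{c_d\})\ge Wd^2/5=16d^2/\gamma.$$
Let $N\le d/(40W)$. The event $A$ occurs in some sample with probability at most $0.05$. The event $\sigma\ge3$ occurs in some sample with probability at most $4N\theta^2$, which is at most $0.05$ for large $d$. If neither occurs, every vertex of the main component has an estimate of at most $14d^2+d^2$. The center of the star has the estimate $16d^2$. The output then lies in the star, and its average gain is at most $16d^2\le\gamma\cdot\mathrm{OPT}$. ∎
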